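# Learning Symbolic Automata: Optimal Query Bounds and the Limits of Efficiency

Claude

*Autonomous unpublished manuscript*

**Abstract.** Drews and D'Antoni bounded the equivalence queries needed to learn a symbolic automaton by a polynomial in the cost of learning its outgoing partitions. The later algorithm MAT\* needs only a learner for single predicates. However, it pays for unions of guards, which can be exponentially more complex than the guards themselves. We remove the dependence on unions. If learning the guards one by one takes $\mathcal E$ equivalence and $\mathcal M$ membership queries in total, then for every $t\ge4$ the automaton can be learned with $O(\mathcal E+\mathcal M/\log t)$ equivalence queries. The number of membership queries is polynomial in $t$, $\mathcal E$, $\mathcal M$ and the logarithm of the counterexample length. We prove a matching lower bound. We also improve both query bounds of MAT\* in its own parameters. Finally, we characterize the algebras whose automata are learnable in polynomial time, and prove unconditionally that polynomial-time learnability of the predicates does not suffice.

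## 1 Introduction

A symbolic finite automaton (s-FA) labels its transitions with predicates, called guards, from a Boolean algebra. A learner must discover both the states and the guards. This paper asks how the cost of learning the automaton depends on the cost of learning in its algebra.

Drews and D'Antoni [8] extended Angluin's $L^*$ [1] to s-FAs. Their learnability theorem bounds the number of equivalence queries by a polynomial in $\sum_q s_{g_q}(c_q)$. Here $s_{g_q}(c_q)$ is the amount of evidence that a given partitioning function needs to find the partition $c_q$ leaving state $q$.

Argyros and D'Antoni [3] replaced the partitioning function by an arbitrary query learner $\Lambda$ for predicates. Their algorithm MAT\* has, to our knowledge, the best general bounds. They proved that efficient learnability of the predicates is necessary for efficient learnability of s-FAs. They also proved it sufficient when unions of disjoint predicates have polynomial size. The case of algebras with large unions remained open.

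We improve the query bounds and show that, in the open case, learnable predicates do not suffice. Let the target have $n$ states and $k$ transitions, and let counterexamples have length at most $m$. Let $\mathcal E_\cup$ and $\mathcal M_\cup$ bound the equivalence and membership queries of $\Lambda$ on any *union* of guards leaving a state. Let $\mathcal E$ and $\mathcal M$ be the sums of its costs on the *individual* guards.

| | Equivalence queries | Membership queries |
|---|---|---|
| MAT\* [3] | $O(nk\,\mathcal E_\cup)$ | $O(n^2k(\mathcal M_\cup+\mathcal E_\cup\log m))$ |
| Theorem 2 | $n+(k-n)\mathcal E_\cup$ | $O(k(\mathcal M_\cup+\mathcal E_\cup(n+\log m)))$ |
| Theorem 3 | $O(\mathcal E+\mathcal M/\log t)$ | $\mathrm{poly}(t,\mathcal E,\mathcal M,\log m)$ |

Theorem 3 is our main bound. It counts queries only, and its algorithm may use exponential time and large guards. We prove that this is unavoidable.

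The paper contributes:

- A learning algorithm in which the discovery of a state never invalidates what has been learned about guards (§3).
- The two bounds above, whose numbers of equivalence queries are optimal up to constant factors (§4.1, §4.2).
- A necessary and sufficient condition on an algebra for its s-FAs to be learnable in polynomial time (§4.3).
- An algebra with polynomial-time operations and polynomial-time learnable predicates whose s-FAs are not learnable in polynomial time. If one-way permutations exist, there is such an algebra even for learners with arbitrary hypotheses (§4.4).

## 2 Preliminaries

An *effective Boolean algebra* $\mathcal A$ has a nonempty domain $\mathfrak D$ of characters and a set of predicates. The predicates include $\bot$ and $\top$ and are closed under computable connectives $\vee,\wedge,\neg$. Each predicate $\varphi$ denotes a set $[\![\varphi]\!]\subseteq\mathfrak D$, and the connectives act as the set operations. One can decide whether $a\in[\![\varphi]\!]$, and find an element of $[\![\varphi]\!]$ or report that there is none. A *partition* is a finite list of pairwise disjoint predicates covering $\mathfrak D$.

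**Definition 1 (Symbolic Finite Automaton).** An s-FA is a tuple $M=(\mathcal A,Q,q_{\rm init},F,\Delta)$ with finitely many states $Q$, an initial state, final states $F$, and finitely many transitions $(q,\varphi,q')\in\Delta$. The guards leaving each state $q$ form a partition $c_q$. The s-FA is *canonical* if it has the fewest states among the s-FAs for its language and has at most one transition from any state to any other.

We write $n=|Q|$, $k=|\Delta|$, and $d_q$ for the number of guards in $c_q$. For the target $M$, let $f(w)=1$ if $M$ accepts the word $w$, and $f(w)=0$ otherwise. Targets need not be canonical.

A *membership query* returns $f(w)$. An *equivalence query* submits an s-FA, and the oracle either accepts it or returns an arbitrary misclassified word. The number $m\ge2$ bounds the lengths of these words. Learners are deterministic and finish when an equivalence query is accepted. Logarithms are binary.

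**Definition 2 (Predicate Learner).** A *predicate learner* $\Lambda$ learns every predicate $\varphi$ from membership queries on characters and equivalence queries on predicates. We write $\mathrm{eq}(\varphi)$ and $\mathrm{mq}(\varphi)$ for bounds, valid against every oracle, on its numbers of equivalence and membership queries. The accepted query is counted, so $\mathrm{eq}(\varphi)\ge1$.

Thus $\mathcal E$ and $\mathcal M$ are the sums of $\mathrm{eq}(\varphi)$ and $\mathrm{mq}(\varphi)$ over all transitions. The numbers $\mathcal E_\cup$ and $\mathcal M_\cup$ are their maxima over unions of guards from a single $c_q$. The automaton learner knows none of these.

For Theorem 3 we assume that, even after false answers, $\Lambda$ eventually asks another query or halts. This is no restriction when predicates separate any two characters, since every noncontradictory finite dialogue is then truthful for some predicate.

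## 3 Learning Algorithm

Our algorithm, $\Lambda^\dagger$, discovers states using the state-local abstractions of Isberner, Howar and Steffen [14]. It delegates the guards to a separate procedure, and §4 obtains different bounds by changing that procedure.

### 3.1 Observation Table and Trees

The algorithm keeps a set $S$ of access words and a set $V$ of suffixes, both initially $\{\epsilon\}$. Put $row(w)=(f(wv))_{v\in V}$. The rows of $S$ are always distinct, so the words $u\in S$ reach distinct states $q(u)$ of $M$.

Each $u\in S$ has a binary tree $T_u$ whose internal nodes are labeled with suffixes. To *sift* a character $a$, start at the root and, at a node labeled $v$, move to the child numbered $f(uav)$. Let $D_x$ be the set of characters whose path passes through the node $x$.

Each leaf $x$ has a *representative* $a_x\in D_x$. A new tree is a single leaf with an arbitrary representative. Trees change only by the splitting of a leaf.

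**Lemma 1 (Stability).** *For each node $x$ of $T_u$, the set $D_x$ is a union of guards of $c_{q(u)}$ and never changes. The tree has at most $\min(d_{q(u)},n)$ leaves, so a sift takes fewer than $n$ membership queries.*

*Proof.* The labels above $x$ never change, and the path of $a$ depends only on the state that $ua$ reaches in $M$. In particular, the representatives of different leaves lead to different successors of $q(u)$. ∎

The table is *closed* if, for every $u\in S$ and every leaf $x$ of $T_u$, some word $\mathrm{next}(x)\in S$ has the same row as $ua_x$. To close the table, we repeatedly add an offending word $ua_x$ to $S$ and give it a new tree.

### 3.2 Separating Predicates

**Definition 3 (Partitioner).** A *partitioner* for $T_u$ is a procedure that may ask membership queries and that proposes a partition, with each predicate assigned to a leaf of $T_u$. It makes a new proposal after either of two events:

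- a *split* of a leaf;
- a *correction* $(a,x)$, where $x$ is a leaf with $a\in D_x$ and the proposal assigned $a$ to another leaf.

A closed table and one proposal per tree define a hypothesis. Its states are $S$, its initial state is $\epsilon$, and $u$ is final if $f(u)=1$. Each predicate $\varphi$ assigned to a leaf $x$ of $T_u$ gives a transition $(u,\varphi,\mathrm{next}(x))$.

### 3.3 Algorithm Description

In each round, $\Lambda^\dagger$ closes the table and submits the hypothesis. Suppose that it receives a counterexample $a_1\cdots a_r$. Let $u_i$ be the hypothesis state after $i$ characters, and put $\beta_i=f(u_ia_{i+1}\cdots a_r)$. Then $\beta_0$ is the correct label and $\beta_r$ is the label given by the hypothesis.

Binary search, as in [18], finds $i$ with $\beta_{i-1}\ne\beta_i$. Put $u=u_{i-1}$, $a=a_i$ and $v=a_{i+1}\cdots a_r$. Let $x$ be the leaf of $T_u$ to which the proposal assigned $a$. Then
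$$f(uav)\ne f(\mathrm{next}(x)\,v).$$
The algorithm sifts $a$ and performs one of three operations.

1. *Correct.* If $a$ reaches a leaf $x'\ne x$, send the correction $(a,x')$.
2. *Split.* If $a\in D_x$ and $f(uav)\ne f(ua_xv)$, label $x$ with $v$. Give it two children, with $a$ and $a_x$ as the representatives of the children they reach.
3. *Extend.* Otherwise, add $v$ to $V$.

**Theorem 1 (Reduction to Partitioners).** *Suppose that the partitioners receive at most $C$ corrections and ask at most $B$ membership queries in total. Then $\Lambda^\dagger$ learns $M$ with at most $k+C$ equivalence queries and $B+O((k+C)(n+\log m))$ membership queries.*

*Proof.* By Lemma 1 there are at most $\sum_q(d_q-1)=k-n$ splits.

In an extension we have $f(ua_xv)\ne f(\mathrm{next}(x)v)$. The row of $ua_x$ previously matched only that of $\mathrm{next}(x)$, so it now matches no row of $S$. Closing the table therefore enlarges $S$. Hence there are at most $n-1$ extensions, and at most $(k-n)+(n-1)+C+1=k+C$ rounds.

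Filling the table takes $O(kn)$ membership queries, since $|V|\le n$. Processing a counterexample takes $O(n+\log m)$. ∎

*Example 1 (Partitioning functions).* Let $M$ be canonical, and let $P$ be a partitioning function in the sense of [8]. A partitioner can group the representatives and corrected characters by leaf and propose the value of $P$ on that list. Each event splits a set or adds a misclassified character, so the lists come from a generator $g_q$ in the sense of [8]. Each correction adds a new character. Theorem 1 therefore gives at most $k+\sum_q s_{g_q}(c_q)$ equivalence queries, so the polynomial in [8] can be replaced by a linear bound. A related linear bound appears in [13].

### 3.4 Worked Example

Over $\mathbb N$, let the target accept the words $a$ with $a<10$ and the words $a\cdot b$ with $10\le a<20$. Use $0$ as the initial representative. The first hypothesis has states $\epsilon$ and $0$ and accepts the words of odd length.

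The counterexample $20$ splits the root of $T_\epsilon$ into the sets $[0,10)$ and $[10,\infty)$. Suppose that the partitioner proposes $[0,20),[20,\infty)$. The counterexample $10$ then causes a correction, after which it might propose the right sets.

Next, $20\cdot0$ causes an extension by the suffix $0$, and $20$ becomes a state. Then $10\cdot0$ splits $[10,\infty)$ into $[10,20)$ and $[20,\infty)$. Neither step changes the sets at the two children of the root, so the work spent on them remains valid.

## 4 Learnability

### 4.1 Upper Bounds

We first improve MAT\* in its own parameters.

**Theorem 2 (Learning from Unions).** *Given a predicate learner, every s-FA can be learned with at most $n+(k-n)\mathcal E_\cup$ equivalence queries and $O(k(\mathcal M_\cup+\mathcal E_\cup(n+\log m)))$ membership queries.*

*Proof.* At each internal node of $T_u$, with label $v$, run one copy of $\Lambda$ on the set $\{a: f(uav)=1\}$. This set is a union of guards of $c_{q(u)}$, and each membership query of the copy costs one query to the oracle. Pause the copy whenever it makes a conjecture.

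Assign to each leaf the conjunction of the conjectures on its path, negated where the path takes child $0$. These conjunctions form a partition.

On a correction for $a$, consider the lowest common ancestor of the proposed leaf and the true leaf. Its conjecture is wrong on $a$, so give $a$ to that copy as a counterexample.

There are at most $k-n$ copies, and none is restarted. Apply Theorem 1 with $C=(k-n)(\mathcal E_\cup-1)$ and $B=(k-n)\mathcal M_\cup$. ∎

To avoid unions, we must run $\Lambda$ on individual guards. We cannot answer its membership queries, because the oracle may never reveal how to tell two guards apart. We therefore guess the answers, as in Auer and Long [4], and combine the guesses by a weighted vote [17]. As in [6], we ask an equivalence query only when the vote is nearly unanimous on every character.

**Theorem 3 (SFA Learnability).** *Let $t\ge4$ be a power of two. Given a predicate learner, every s-FA can be learned with at most*
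$$37\,\mathcal E+36\,\mathcal M/\log t$$
*equivalence queries and $O\big(n\kappa(t+\kappa)\log(t+\kappa)+\kappa\log m\big)$ membership queries, where $\kappa=\mathcal E+\mathcal M$.*

*Proof.* We construct a partitioner for $T_u$. Let $q=q(u)$ have guards $\varphi_1,\dots,\varphi_d$, and let $\mathcal E_q$ and $\mathcal M_q$ be their total costs. The partitioner works in phases $J=1,2,4,\dots$. In phase $J$, put $\tau=\max(t,J)$.

*Experts.* An expert is specified by the following advice:

- a number $d'\in\{1,\dots,J\}$;
- a list of $J-1$ *cuts* and a list of $J$ *blames*, all in $\{1,\dots,J\}$;
- a list of $J\log\tau$ bits.

There are at most $J^{2J}\tau^J\le\tau^{3J}$ experts.

An expert runs $d'$ copies of $\Lambda$ in a fixed order and answers their membership queries with its successive bits. It pauses copy $i$ at each conjecture $\psi_i$.

It also places the indices $1,\dots,d'$ at leaves. Initially they are all at the root. At each split, including those made before the phase began, it reads its next cut $p$. Of the indices at the split leaf, those up to $p$ go to child $0$ and the others go to child $1$.

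On a character $a$, the expert predicts the leaf holding the least $i$ with $a\in[\![\psi_i]\!]$, taking $i=1$ if there is none. When shown that this prediction is wrong, it reads its next blame $j$ and gives $a$ to copy $j$ as a counterexample. The expert is deleted if it runs out of advice, blames a nonexistent copy, or has a copy that halts.

*Voting.* Each expert starts with weight $1$. Let $W$ be the total weight of the surviving experts. For a leaf $x$, let $\eta_x$ hold on the characters for which experts of total weight at least $(1-1/\tau)W$ predict $x$. Each $\eta_x$ is a Boolean combination of finitely many conjectures, and the $\eta_x$ are pairwise disjoint.

If they cover $\mathfrak D$, propose them. Otherwise, find an uncovered character and sift it; call this a *probe*. After a probe or a correction, show the character to the experts that mispredicted its leaf, divide their weights by $\tau$, and vote again. The phase ends as soon as $W<\tau^{-J}$.

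*Cost of a phase.* Initially $W\le\tau^{3J}$, and $W$ never increases.

At a correction, the experts that were right have weight at most $W/\tau$. The new total is thus at most $2W/\tau\le W/\sqrt\tau$. So the phase has at most $8J+1$ corrections.

At a probe, the experts that were wrong have weight more than $W/\tau$. The new total is thus at most $(1-1/(2\tau))W$. So the phase has $O(J\tau\log\tau)$ probes.

*The last phase.* We claim that a phase with $J\ge\max(\mathcal E_q,\mathcal M_q/\log t)$ never ends. Fix any finite initial part of the phase. We choose advice to fit this fixed sequence of events.

Take $d'=d$, which is at most $\mathcal E_q\le J$. By Lemma 1, each guard lies within one leaf of the last tree in the sequence. Number the guards in the left-to-right order of these leaves. There have been at most $d-1$ splits, and suitable cuts keep every index $i$ at the leaf containing $\varphi_i$ throughout.

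Choose the bits and blames in the order in which they are read. Let the bits answer copy $i$ according to $\varphi_i$. If the expert mispredicts $a$, then some $\psi_j$ disagrees with $\varphi_j$ on $a$, for otherwise the expert would select the guard containing $a$. Choose this $j$ as the blame.

Each copy $i$ now takes part in a truthful dialogue about $\varphi_i$. The expert therefore reads at most $\mathcal M_q\le J\log\tau$ bits and errs at most $\mathcal E_q\le J$ times. It survives with weight at least $\tau^{-J}$, which proves the claim.

*Totals.* The last phase reached has $J<2(\mathcal E_q+\mathcal M_q/\log t)$. Summing over the phases, the partitioner receives at most $36(\mathcal E_q+\mathcal M_q/\log t)$ corrections. It makes $O((\mathcal E_q+\mathcal M_q)(t+\kappa)\log(t+\kappa))$ probes, each costing fewer than $n$ membership queries. Sum over the states and apply Theorem 1, using $k\le\mathcal E$. ∎

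### 4.2 Lower Bounds

For $t\ge\kappa+\log m$, Theorem 3 uses $t^{O(1)}$ membership queries. Part (a) below shows that both terms of its bound are needed for any such budget. Part (b) shows that the number of equivalence queries in Theorem 2 is also optimal up to a constant factor.

**Theorem 4 (Optimality).** *Let $r,s\ge1$ and $P\ge2$. For each statement below there are an algebra, a predicate learner and a family of targets for which it holds.*

*(a) The targets have $\mathcal E=O(s)$ and $\mathcal M=O(r\log P)$. Every learner limited to $P$ membership queries needs more than $r+s$ equivalence queries on some target.*

*(b) The targets have $k=3r+3$ and $\mathcal E_\cup\le s+1$. Every learner limited to $P$ membership queries needs more than $r(s+1)$ equivalence queries on some target.*

*Proof.* Put $\lambda=\lceil\log(P+2)\rceil$. A *block* is a set of $2^\lambda$ characters, one of which is *hidden*. Targets differ in their choice of hidden characters. Both algebras consist of all subsets of a finite domain. In both, $\Lambda$ makes an initial conjecture and then changes it only at each counterexample, so it learns every subset.

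(a) The domain consists of $r+s$ blocks and two ordered sets $Y_0,Y_1$ of size $r\lambda+2$. Let $z\in\{0,1\}^{r\lambda}$ encode the hidden characters of the first $r$ blocks. Let $Z_b\subseteq Y_b$ have characteristic vector $1z0$.

Let $G_1$ consist of $Z_1$ and all hidden characters. Let $G_0$ consist of $Z_0$ and all other block characters. From the initial state, the guards $G_1$ and $Y_1\setminus Z_1$ lead to a state accepting only $\epsilon$. The guards $G_0$ and $Y_0\setminus Z_0$ lead to a rejecting sink. The two remaining guards are $\top$.

The learner $\Lambda$ queries all of $Y_0\cup Y_1$ and looks at the first elements of the two sets.

- If both belong to its target, it conjectures $\top$.
- If neither does, it conjectures the subset it has found.
- If only that of $Y_b$ does, it reads $z$ and conjectures $G_b$ as though the last $s$ blocks had no hidden characters.

Thus $\mathcal E\le2s+6$ and $\mathcal M=O(r\lambda)$.

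The language consists of the hidden characters and $Y_1$, as one-letter words. An adversary leaves all blocks undecided at first. It answers a membership query in an undecided block negatively and excludes that candidate. At an equivalence query it takes an undecided block, which still has two candidates $a,a'$. It hides $a'$ if the hypothesis accepts $a$, and hides $a$ otherwise. Then it returns $a$. This refutes $r+s$ hypotheses.

(b) The domain consists of blocks $(j,i)$ for $1\le j\le r$ and $0\le i\le s$, ordered sets $Y_1,\dots,Y_r$, and a further character $\circ$. Let $w_j$ be the hidden character of block $(j,0)$.

The guard $G_j$ consists of the hidden characters of blocks $(j,1),\dots,(j,s)$ and a subset of $Y_j$. This subset contains the first element $y_j$, and its other elements encode the hidden characters in $G_1,\dots,G_{j-1}$. Let $G_0$ be the complement of $G_1\cup\dots\cup G_r$. The target is the canonical s-FA for $\bigcup_{j\ge1}G_j\cdot w_j$. It has $3r+3$ transitions.

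The learner $\Lambda$ queries $\circ$ and, if the answer is positive, works with the complement of its target. It queries all of $Y_1,\dots,Y_r$ and finds the largest $j$ with $y_j$ present. It can then reconstruct a union of the guards $G_1,\dots,G_r$, apart from the $s$ hidden characters of $G_j$. If no $y_j$ is present it starts from $\bot$, which handles the guards of the other states with at most one counterexample. So $\mathcal E_\cup\le s+1$.

The adversary decides the blocks in lexicographic order, one per equivalence query. For a candidate $a$ in block $(j,i)$ it proceeds as in (a), with the word $y_j\cdot a$ if $i=0$ and the word $a\cdot w_j$ otherwise.

Consider a membership query $a\cdot a'$ with $a'$ in block $(j,0)$; all other words are rejected. If that block is undecided, the adversary excludes $a'$. If it is decided, so are all earlier blocks, and hence so is $G_j\cap Y_j$. The answer is then either determined or can be made negative by excluding $a$. Each membership query excludes at most one candidate, so $r(s+1)$ hypotheses are refuted. ∎

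### 4.3 Polynomial Time

To measure time, we consider a *polynomial family* of algebras $(\mathcal A_\lambda)$. Characters are strings of length polynomial in $\lambda$. Predicates are strings, and size means length. Evaluation, each connective, and satisfiability with a witness take time polynomial in $\lambda$ and the input size. Ordered binary decision diagrams on $\lambda$ variables are an example. A combination of many predicates may still have exponential size.

A learner, which is given $\lambda$, is *efficient* if its elapsed time is always polynomial in $\lambda$, the size of the target and the longest counterexample so far.

**Definition 4 (Colored Partition).** A *colored partition* is a partition with a color in $\{0,1\}$ for each predicate. It represents the function sending each character to the color of its predicate. Its size is the total size of the list.

**Theorem 5 (Efficient Learnability).** *For every polynomial family, the following are equivalent.*

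1. *s-FAs are efficiently learnable.*
2. *Canonical s-FAs are efficiently learnable, with arbitrary s-FAs as hypotheses.*
3. *Colored partitions are efficiently learnable, with colored partitions as hypotheses.*

*Proof.* Clearly (1) implies (2).

*(3) implies (1).* The long conjunctions of Theorem 2 may be too large, so we use local consistency checks instead. Let $\Gamma$ be an efficient learner for colored partitions.

For each non-root node $x$ of $T_u$, run a copy of $\Gamma$ on the indicator function of $D_x$, answering its membership queries by sifting. By Lemma 1 this function is a fixed coloring of $c_{q(u)}$. The copy therefore uses polynomial time over the whole run. Let $h_x$ be its current conjecture, and let $h_{\rm root}$ be the constant $1$.

For each internal node $x$, with children $x_0$ and $x_1$, test whether
$$h_x(a)=h_{x_0}(a)+h_{x_1}(a)\qquad\text{for all }a\in\mathfrak D.$$
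It suffices to test the conjunctions of three predicates, one from each conjecture, whose colors violate the equation. This takes polynomial time. If a violating character is found, sift it. The true indicator functions satisfy the equation, so the character is a counterexample for one of the copies involved. Give it to that copy and repeat.

Once all the equations hold, the functions $h_x$ at the leaves sum to $1$ everywhere. Their predicates of color $1$ thus form a partition, which we propose. A correction $(a,x)$ is a counterexample for the copy at $x$.

There are fewer than $2k$ copies, and every failed test and every correction advances one of them. By Theorem 1 the number of rounds is polynomial, and so is the total time.

*(2) implies (3).* Let the target have satisfiable predicates $\varphi_1,\dots,\varphi_d$ and size at most $s$. First try the two constant colorings. If both fail, then $\theta_1=\varphi_1$ and $\theta_0=\neg\varphi_1$ are both satisfiable.

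Now simulate the s-FA learner. Forward its membership queries on one-letter words, and answer all others with $0$. At an equivalence query, color the guards leaving the initial state of the hypothesis according to whether they lead to a final state. Submit this colored partition. Stop if it is accepted, and otherwise return the counterexample as a one-letter word.

To bound the time, consider for each $w\in\{0,1\}^N$ the language
$$L_w=\{a: a\text{ has color }1\}\ \cup\ \bigcup_{j=1}^d[\![\varphi_j]\!]\,[\![\theta_{w_1}]\!]\cdots[\![\theta_{w_N}]\!]\,\mathfrak D^j .$$
It has an s-FA with the following states and transitions.

- The initial state moves on $\varphi_j$ to $(j,0)$, which is final exactly when $\varphi_j$ has color $1$.
- For $i<N$, state $(j,i)$ moves on $\theta_{w_{i+1}}$ to $(j,i+1)$, and on $\theta_{1-w_{i+1}}$ to a rejecting sink.
- For $j\ge1$, state $(j,N)$ moves on $\top$ to $(j-1,N)$. State $(0,N)$ is final and moves to the sink.

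All states are reachable, and there are no parallel transitions. The longest words accepted from $(j,i)$ have $N-i$ constrained positions followed by $j$ free ones, so these states are pairwise inequivalent. The initial state accepts longer words than any of them, and the sink accepts nothing. Hence the s-FA is canonical.

With one-letter counterexamples, the learner finishes on every $L_w$ within some $T=\mathrm{poly}(\lambda,s,N)$ steps. Choose $N$ polynomial in $\lambda$ and $s$ with $2^N>T+1$. A word of length other than one belongs to $L_w$ for at most one $w$. If the simulated learner ran for $T+1$ steps, all its answers would therefore be truthful for some $L_w$, a contradiction. The parameters $N$ and $w$ occur only in this analysis. ∎

The last reduction also applies to learners whose hypotheses are arbitrary representations that can be evaluated in polynomial time: restrict each hypothesis to one-letter words.

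*Example 2 (Large unions).* On $\lambda$-bit integers, let predicates be truth tables over tests $a<c$. A union of $j$ separated intervals needs a table of size $2^{\Omega(j)}$, so the sufficient condition of [3] fails. Yet a colored partition of size $s$ changes color at most $s$ times. Each counterexample yields a new change by binary search, and the intervals can be listed as separate predicates. By Theorem 5, the s-FAs are efficiently learnable.

### 4.4 Learnable Algebras with Unlearnable Automata

**Theorem 6 (Unconditional Separation).** *There is a polynomial family whose predicates are efficiently learnable and whose canonical s-FAs are not.*

*Proof.* Let $\lambda\ge3$. There are two disjoint kinds of *coordinates*: *keys*, numbered $0,\dots,2^\lambda-1$, and *flags*, numbered $1,\dots,\lambda$.

A character $a$ consists of a bit $b(a)=b$, a threshold $y\in\{0,\dots,2^\lambda\}$, and an assignment of values in $\{0,1,*\}$ to the coordinates, subject to four conditions.

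1. At most $\lambda$ keys have value $1-b$.
2. At most $\lambda$ keys $K<y$ have value $*$.
3. At most $\lambda$ keys $K\ge y$ have value $b$.
4. Either exactly one flag is *set* to $b$ and all other flags are $*$, or the character is *plain*: all flags are $*$, no key is $*$, and $y=2^\lambda$.

The *default* value of a key $K$ is $b$ if $K<y$, and $*$ otherwise. At most $3\lambda$ keys deviate from their default, so a character can be written with $O(\lambda^2)$ bits.

A predicate is a set $R$ of coordinates with a full table $\{0,1,*\}^R\to\{0,1\}$. It is evaluated on the *pattern* of a character, meaning its values on $R$.

*The family is polynomial.* Evaluation and the connectives clearly take polynomial time. For satisfiability, we test each pattern with entry $1$. Resetting a key outside $R$ to its default preserves conditions 1–4 and the pattern. Call a character *standard* if all its keys outside $R$ have default values. For standard characters, only the position of $y$ among the keys of $R$ affects conditions 1–3. It is therefore enough to try both bits, all choices of set flag or none, and $y\in\{0,2^\lambda\}\cup\{K+1:K\text{ a key in }R\}$.

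*Predicates are efficiently learnable.* Let the target be a table over $R^*$. The learner keeps a set $R$, initially empty. It conjectures the table over $R$ that agrees with the stored counterexamples and is $0$ elsewhere. Within $3^{|R|}+1$ queries it either succeeds or holds two characters $a,a'$ with different labels and the same pattern $\sigma$. In the latter case it enlarges $R$, as described next, and discards the stored counterexamples.

We seek a path of characters from $a$ to $a'$, all with pattern $\sigma$, in which consecutive characters differ in at most two coordinates. First make both characters standard, one key at a time. Let their bits and thresholds be $b,y$ and $b',y'$.

Two standard characters with the same pattern, bit and set flag are joined by *sliding* the threshold in unit steps. Each step changes at most one key. The counts in conditions 2 and 3 are monotone in the threshold, so every intermediate step is a character. There are three cases.

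- *Some flag in $R$ is set.* Both characters then have that flag set and $b=b'$. Slide from one to the other.
- *No flag in $R$ is set, and some flag $i$ is outside $R$.* In each character, make $i$ the set flag. This changes at most two coordinates. If $b=b'$, slide. If $b\ne b'$, condition 1 for the two characters shows that $\sigma$ has at most $\lambda$ keys of value $0$ and at most $\lambda$ of value $1$. Both characters can then slide to threshold $0$, where their assignments differ only at flag $i$.
- *All flags are in $R$, and none is set.* Both characters are plain. If $b=b'$, the standard characters coincide. If $b\ne b'$, we call the conflict *exceptional*. Conditions 1 and 4 then show that $R$ has at most $2\lambda$ keys.

Unless the conflict is exceptional, the path has length $O(2^\lambda)$ and any of its members can be computed in polynomial time. Binary search with membership queries finds two consecutive characters with different labels. Add to $R$ the one or two coordinates where they differ. At least one of these is in $R^*\setminus R$.

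At an exceptional conflict, add the keys $0,\dots,2\lambda$ to $R$. This can happen only once. Just before it, $\lambda\le|R|\le2|R^*|$.

So $R$ is enlarged at most $|R^*|+1$ times, and always $|R|\le6|R^*|+1$. The time is polynomial in $\lambda$ and $3^{|R^*|}$, hence in $\lambda$ and the size of the target.

*Colored partitions are not efficiently learnable.* For a key $K$, let $\Pi_K$ consist of the following predicates, each with color $b$:
$$[K=b]\quad\text{and}\quad[K=*\ \wedge\ i=b],\qquad b\in\{0,1\},\ i\text{ a flag}.$$
By condition 4 this is a partition, and its size is polynomial in $\lambda$. It gives a character $a$ the color $b(a)$ unless $K$ has value $1-b(a)$ in $a$. For each $a$, this exception concerns at most $\lambda$ keys.

The adversary answers as though the target were the function $a\mapsto b(a)$. Consider a hypothesis whose tables each use at most $\lambda$ coordinates. Let $a_0$ be the plain character with bit $0$ in which all keys are $0$, and let $\psi$ be the predicate of the hypothesis containing $a_0$. Let $a_1$ be the plain character with bit $1$ in which the keys used by $\psi$ are $0$ and all other keys are $1$. Then $\psi$ contains both characters, while $b(a_0)\ne b(a_1)$. The adversary returns the one that is miscolored.

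Each answer rules out at most $\lambda$ of the $2^\lambda$ targets. On some $\Pi_K$, the learner thus either asks $\Omega(2^\lambda/\lambda)$ queries or writes a table with more than $3^\lambda$ entries. Theorem 5 completes the proof. ∎

This argument uses the requirement that hypotheses be s-FAs over the given algebra. A cryptographic assumption removes that requirement.

**Theorem 7 (Separation for Arbitrary Hypotheses).** *If one-way permutations exist, there is a polynomial family whose predicates are efficiently learnable and whose canonical s-FAs are not efficiently learnable with any polynomial-time evaluable hypotheses.*

*Proof.* We use a standard consequence of the assumption. There are a polynomial-time permutation $\pi$ of $\{0,1\}^\lambda$ and polynomial-time functions $F_K:\{0,1\}^\lambda\to\{0,1\}$ with the following property. For uniform $K\in\{0,1\}^\lambda$, no polynomial-time algorithm given $\pi(K)$ distinguishes an oracle for $F_K$ from a random function with non-negligible advantage. To obtain them, iterate a one-way permutation with a hard-core bit $\lambda$ times [5, 11]. Take the last iterate as $\pi(K)$, and use the hard-core bits as the key of a pseudorandom function [10].

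*The algebra.* There are three kinds of *points*: strings $x\in\{0,1\}^\lambda$, two symbols $o_0,o_1$, and triples $(i,b,j)$ with $1\le i\le\lambda$, $b\in\{0,1\}$ and $1\le j\le\lambda+2$.

Flag $i$ has value $b$ on the points $(i,b,j)$ and value $*$ elsewhere. A key $K$ defines a coordinate $v_K$ by
$$v_K(x)=F_K(x),\qquad v_K(o_b)=b,\qquad v_K(i,b,j)=\begin{cases}b&\text{if bit $j$ of the string $01K$ is }1,\\ *&\text{otherwise.}\end{cases}$$

Characters are the pairs $(c,z)$ of a *tag* $c\in\{0,1\}^\lambda$ and a point $z$, together with one further character $\circ$. A predicate lists some tags, and has a default truth value for $\circ$ and for all unlisted tags. For each listed tag $c$ it has a full table over some flags and possibly the coordinate $v_K$. In the latter case it names $K$, which must satisfy $\pi(K)=c$.

The connectives act tag by tag, and two keys named for the same tag are equal. For satisfiability it suffices to try $\circ$ and, under each listed tag, the points $o_b$, $(i,b,1)$ and $(i,b,2)$. So the family is polynomial.

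*Predicates are efficiently learnable.* Query $\circ$ to obtain the default. Each counterexample then reveals a listed tag $c$, and we learn its table $g$ completely. Let $I$ be the set of flags used by $g$. Write $g(v)$ for the entry with key value $v$ and all flags $*$. Write $g(v,i,b)$ for the entry where flag $i$ is $b$ instead; if $i\notin I$, this equals $g(v)$.

Query $o_0$, $o_1$ and all triples under tag $c$. This gives every $g(b)$, $g(b,i,b)$ and $g(*,i,b)$. There are three cases.

- If $g(b,i,b)\ne g(*,i,b)$ for some $i,b$, the answers on the points $(i,b,j)$ spell out $K$.
- Otherwise, if $g(0)\ne g(1)$, then $I$ contains every flag, since a flag outside $I$ would give $g(0)=g(*)=g(1)$. The target has size at least $3^\lambda$, and we find $K$ by exhaustive search.
- Otherwise no key is needed. The predicate under $c$ is a table over those flags $i$ with $g(b,i,b)\ne g(0)$ for some $b$. All of them lie in $I$.

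In the first two cases, for $\gamma\in\{0,1\}$ let $I_\gamma$ contain the flags $i$ such that $g(b,i,b)\ne g(b)$ or $g(*,i,b)\ne\gamma$ for some $b$. The known entries, with $\gamma$ in place of $g(*)$, give a correct table over $v_K$ and $I_\gamma$. Since $I_{g(*)}\subseteq I$, the smaller of these two tables is no larger than $g$. The whole procedure takes polynomial time.

*Colored partitions are not efficiently learnable.* For $c=\pi(K)$, give color $0$ to one predicate containing all characters without tag $c$. Under tag $c$, give color $b$ to $[v_K=b]$ and to each $[v_K=*\wedge i=b]$. This colored partition has polynomial size. It colors $(c,x)$ by $F_K(x)$, and both $(c,o_b)$ and $(c,(i,b,j))$ by $b$. Membership queries can thus be answered from $c$ and an oracle for $F_K$.

Suppose that a learner finishes on these targets within a polynomial number $p(\lambda)$ of steps. Given $c$ and an oracle $O$, simulate it for $p(\lambda)$ steps with $O$ in place of $F_K$. At each equivalence query, compare the hypothesis with $O$ on $\lambda$ characters $(c,x)$ whose strings $x$ have not yet been queried. Return a mismatch as a counterexample, and accept if there is none. Reject if the simulation ends without accepting.

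If $O=F_K$, the simulation is truthful and always accepts. If $O$ is random, it accepts with probability at most $p(\lambda)2^{-\lambda}$. This contradicts the choice of $F$. The remark after Theorem 5 completes the proof. ∎

Both separating algebras were constructed for the purpose. We do not know whether condition (3) of Theorem 5 holds for ordered binary decision diagrams.

## 5 Related Work

*Learning symbolic automata.* The algorithm $\Lambda^*$ [8] generalizes evidence with a partitioning function. Irie, Waga and Suenaga [13] extend it to Mealy automata. They obtain an equivalence-query bound linear in the number of states, and a lower bound, in terms of a set of essential characters. They leave active learning of predicates, the setting of Theorems 2 and 3, to future work.

MAT\* [3] is the closest work. It runs a predicate learner for each pair of states and restarts learners when states are refined. Theorem 2 avoids the restarts, and Theorem 3 also avoids the unions. Chubachi et al. [7] extend MAT\* to residual automata, again with bounds that depend on unions. Fisman, Frenkel and Zilles [9] derive a negative result for the propositional algebra from the hardness of its predicates. In Theorems 6 and 7 the predicates are easy to learn.

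*Alphabet abstraction.* State-local trees over the alphabet are due to Isberner, Howar and Steffen [14], and are related to the discrimination trees of Kearns and Vazirani [15]. Their hypotheses classify characters by querying the target. We use the stability of these trees to learn explicit guards. The counterexample analysis is that of Rivest and Schapire [18].

*Query learning.* Auer and Long [4] eliminate membership queries by guessing their answers. Bshouty et al. [6] trade membership queries for equivalence queries. Theorem 3 combines these ideas with weighted voting [17]. Its experts also guess which guard is responsible for an error and how the guards are distributed over a growing tree.

The proof of Theorem 5 hides states behind a combination lock, a device used by Angluin [2]. The adversary in Theorem 6 exhibits a failure of polynomial certificates in the sense of Hellerstein et al. [12]. Pseudorandom functions are a classical source of hardness for learning [10, 19], and concepts that reveal their own key to membership queries are a familiar device; see, for example, [16]. Our separations require in addition that the whole Boolean closure remain learnable, while the disjoint guards of a single state conceal the key.
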